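# Robust PCA up to One Half: Soft-Thresholding Networks for Randomly Placed, Clustered Outliers with Adversarial Values

Claude

*Autonomous unpublished manuscript*

## Overview

- We study robust PCA (RPCA) when the outlier locations are random and the outlier values are chosen afterwards by an adversary. Each entry may be corrupted with probability at most $(1-\delta)/2$. The locations may be arbitrarily dependent inside independent cells of $s$ entries.
- For an $n\times n$ matrix of rank $r$ with standard and joint $\mu$-incoherence, a recurrent soft-thresholding network recovers the matrix exactly whenever $s\mu r\log n\lesssim\delta^2n$. The guarantee holds with high probability, for all outlier values at once, and for every condition number.
- If also $\mu r\lesssim\delta\sqrt{n/s}$, joint incoherence is unnecessary. The linear rate and the average rank of the iterates are then bounded in terms of $\mu r/\delta$ alone.
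- Principal component pursuit has the same tolerance. It amplifies dense noise by at most $8/\delta$ in the entrywise $\ell_1$ norm.
- The fraction $1/2$ is optimal. The condition $s\mu r\log n\lesssim\delta^2n$ is necessary at rank one, up to a constant.

## 1 Introduction

**Problem settings.** We wish to recover a rank-$r$ matrix $X_\star$ from

$$Y=X_\star+S_\star+N\in\mathbb R^{n\times n},\tag{1}$$

where $S_\star$ contains the outliers and $N$ is dense noise. Exact recovery refers to the case $N=0$.

Cai, Liu and Yin [1] introduced Learned Robust PCA (LRPCA). It removes outliers by soft-thresholding, and its recurrent layers shrink the threshold geometrically. Their theorem allows an outlier fraction $\alpha\le1/(10^4\mu r^{3/2}\kappa)$ per row and column, where $\kappa$ is the condition number, and its thresholds depend on $X_\star$. Their experiments go much further. They include tens of percent of outliers, and videos in which the outliers are contiguous objects with strongly correlated values.

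This gap suggests a question: *How many outliers can a geometrically decaying soft threshold remove, if the outliers come in clusters and nothing is assumed about their values?* We show that for randomly placed clusters the answer is any fraction below one half.

**Related work.** Existing guarantees are of two kinds.

*Deterministic guarantees* allow arbitrary values and arbitrary sparse supports, but require $\alpha\lesssim1/(\mu r)$ or less. This applies to the convex program [6, 7], AltProj [3], gradient descent [4], ScaledGD [2] and LRPCA. Subspace tracking relaxes the bound along rows but keeps it along columns [20].

*Probabilistic guarantees* reach a constant fraction. They assume that entries are corrupted independently, and that the signs are either random or fixed before the support is drawn.

- Candès, Li, Ma and Wright [5] treat fixed signs and a small constant fraction, under joint incoherence and $\mu r\log^2n\lesssim n$.
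- For random signs the fraction can approach one [8]. Chen et al. [7] allow the fraction $1-\delta$ when $\mu r\log^6n\lesssim\delta^2n$. Through the derandomization in [5], these results also cover fixed signs at fractions below $1/2$.
- Under dense noise, the Frobenius bound in [9] loses a factor of order $n$. Much sharper bounds are known for independent symmetric errors [10, 11].

The exact-recovery proofs in this second group build a dual certificate for one sign pattern. They do not apply to signs that depend on the support, or to clustered supports. To our knowledge, the deterministic bound $1/(\mu r)$ was the best general guarantee in those two situations.

The closest uniform estimate we know is due to Gong, Lai and Ma [12]. For Bernoulli supports they prove $\ell_1$ concentration over the tangent space at $X_\star$, and use it to certify optimality in a nonconvex formulation. Our Lemma 4 covers all matrices, which is what global recovery needs. Random locations with adversarial values are called Massart noise in regression [14].

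**Contribution.**

1. We prove global linear convergence of a soft-thresholding network up to the fraction $1/2$, with clustered locations and adaptive values (Theorem 1).
2. We extend the recovery theorem of [5] to the same model, with one logarithm and dimension-free $\ell_1$ stability (Theorem 2).
3. We prove a matching information-theoretic lower bound at rank one (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Let $U_\star\Sigma_\star V_\star^\top$ be the compact SVD of $X_\star$, and put

$$P=U_\star U_\star^\top,\quad Q=V_\star V_\star^\top,\quad J=U_\star V_\star^\top,\quad H^\perp=(I-P)H(I-Q),\quad H^\parallel=H-H^\perp .$$

Throughout, $n\ge3$ and $r\ge1$.

## 2 Algorithm and Analysis

**The network.** Let $\mathcal S_\zeta$ soft-threshold the entries of a matrix at level $\zeta$. Let $\mathcal D_\theta$ soft-threshold its singular values at level $\theta$. Given $X_0$, a weight $\gamma$ and thresholds $\zeta_k>0$, one layer computes

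$$S_{k+1}=\mathcal S_{\zeta_k}(Y-X_k),\qquad X_{k+1}=\mathcal D_{\gamma\zeta_k}(Y-S_{k+1}).\tag{2}$$

- The update of $S$ is that of LRPCA.
- The update of $X$ replaces the scaled gradient step by singular value thresholding.
- Such layers are classical in continuation methods [16] and in unfolding [17]. Our contribution is their analysis.

### 2.1 Theoretical results

**Assumption 1 (incoherence).** $X_\star$ is a fixed matrix of rank $r$. Every row of $U_\star$ and of $V_\star$ has norm at most $\sqrt{\mu r/n}$.

**Assumption 2 (outliers with margin $\delta$ and cell size $s$).** The entries are partitioned into cells of at most $s$ entries. Each entry has a random set $\Xi_{ij}\subseteq\{+,-\}$ of permitted signs. Different cells are independent, and

$$\mathbb P(+\in\Xi_{ij})\le\frac{1-\delta}2,\qquad\mathbb P(-\in\Xi_{ij})\le\frac{1-\delta}2 .$$

A matrix $S_\star$ is *admissible* if each nonzero entry $[S_\star]_{ij}$ has its sign in $\Xi_{ij}$.

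The cells may have any shape and are unknown to the algorithm. The main examples are the following.

- *Adversarial values.* Let $\Omega$ be a random set, independent across cells, that contains each entry with probability at most $\alpha<1/2$. Permit both signs on $\Omega$ and none elsewhere. Then $\delta=1-2\alpha$, and every matrix supported in $\Omega$ is admissible.
- *Random signs.* If only one fair random sign is permitted at each entry of $\Omega$, then any $\alpha<1$ is allowed, with $\delta=1-\alpha$. The magnitudes remain adversarial.

**Remark 1 (video).** Suppose the cells form $\chi$ groups, with independence only within each group. Then Theorems 1 and 2 hold with $\chi^2s$ in place of $s$. This covers every foreground mask on the pixel–time lattice whose restrictions to sets at $\ell_\infty$ distance greater than $\ell$ are independent. Take cubes of side $\ell$ as cells, and their eight parity classes as groups.

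We impose two conditions, where $c$ is an absolute constant ($10^{-7}$ will do):

$$s\mu r\log n\le c\,\delta^2n,\tag{C1}$$

$$300\sqrt{sn}\le\gamma\le\frac{\delta}{4\|J\|_\infty}.\tag{C2}$$

Condition (C2) can be met in two standard ways.

- Under the joint incoherence $\|J\|_\infty\le\sqrt{\mu r}/n$ of [5], condition (C1) implies (C2) for $\gamma=300\sqrt{sn}$.
- Assumption 1 alone gives $\|J\|_\infty\le\mu r/n$. Hence $\gamma=\delta n/(8\mu r)$ satisfies (C2) whenever $\mu r\le\delta\sqrt{n/s}/2400$.

**Theorem 1 (Guaranteed recovery).** *Suppose Assumptions 1–2, (C1) and (C2) hold with $0<\delta\le1$. Define $A$ in either of two ways:*

*(i) $A=20\sqrt{\mu rn}/\delta$;*

*(ii) $A=60^3(8\mu r/\delta)^4$, provided that $\gamma=\delta n/(8\mu r)$.*

*With probability at least $1-n^{-10}$, the following holds simultaneously for all admissible $S_\star$, all $N$, and all $X_0$ of rank at most $r$. If*

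$$\zeta_0\ge\|X_0-X_\star\|_\infty,\qquad\Big(1-\frac1{2A^2}\Big)\zeta_k\le\zeta_{k+1}\le\zeta_k,\qquad\zeta_k\ge\|N\|_\infty\quad\text{for all }k,\tag{3}$$

*then for all $k\ge0$ and $K\ge1$ the iterates of (2) satisfy*

$$\|X_k-X_\star\|_{\rm F}\le An\zeta_k,\qquad\|X_k-X_\star\|_\infty\le A^4\zeta_k,\qquad\frac1K\sum_{t=1}^K\operatorname{rank}(X_t)\le\frac{14n^2}{\gamma^2}.$$

All proofs are in the Appendix. We note several consequences.

- One may start from $X_0=0$, with any upper bound on $\|X_\star\|_\infty$ as $\zeta_0$. The condition number does not appear.
- The outliers are also recovered, since $\|S_{k+1}-S_\star\|_\infty\le(A^4+2)\zeta_k$.
- In case (ii), the error bound can be halved every $O((\mu r/\delta)^8)$ layers. Each layer is an entrywise operation followed by a truncated SVD of average rank $O((\mu r/\delta)^2)$. Neither bound involves $n$.
- For $s=1$, either case (ii) is available or $n\le(2400\mu r/\delta)^2$. So a rate depending only on $\mu r/\delta$ is attainable whenever (C1) and (C2) can be met.

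**Theorem 2 (Principal component pursuit).** *Suppose Assumptions 1–2, (C1) and (C2) hold with $0<\delta\le1$. With probability at least $1-n^{-10}$, for all admissible $S_\star$ and all $N$, every minimizer $\widehat X$ of $\|Y-X\|_1+\gamma\|X\|_*$ satisfies*

$$\|\widehat X-X_\star\|_1\le\frac8\delta\|N\|_1 .$$

*In particular, $X_\star$ is the unique minimizer when $N=0$.*

**Theorem 3 (Limits of recovery).** *Let $n/\mu\le n$ be a positive integer multiple of $s$. Suppose $0\le\delta\le1/2$ and $\delta^2n\le\frac14s\mu\log n$. Then there are a prior on rank-one matrices with standard and joint $\mu$-incoherence, and outliers obeying Assumption 2, such that every estimator recovers $X_\star$ with probability at most $e^{-\sqrt n/4}$. This holds even with $N=0$.*

The case $\delta=0$ shows that the fraction $1/2$ cannot be reached.

**Remark 2.** Condition (C2) requires $\|J\|_\infty\lesssim n^{-1/2}$ for constant $s$ and $\delta$. An argument of Chen [15] suggests that efficient algorithms need this. Plant a $k\times k$ block of ones in a uniformly random $0/1$ matrix, and then set each entry to zero with probability $1/3$. This is an instance with $s=1$, $\delta=1/3$, $\mu=n/k$ and $\|J\|_\infty=1/k$. Polynomial-time recovery at $\|J\|_\infty=n^{-1/2+\epsilon}$ would therefore find planted bicliques of size $n^{1/2-\epsilon}$.

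**Technical innovation.** There are two steps.

First, we construct no dual certificate. The worst effect of the adversary on the $\ell_1$ loss is a sum of independent Lipschitz functions of the error, which we compare with a linear Gaussian process. Comparison arguments are standard for Lipschitz losses [13, 19]. Here we index the process by the unit ball of $\delta\|H\|_1+\gamma\|H^\perp\|_*$, which yields exact recovery.

Second, the classical argument for geometric steps on sharp functions [18] gives only case (i). An error concentrated in one row has little effect on the loss, and this costs a power of $n$. For case (ii) we show that such errors never develop. Singular value thresholding multiplies all rows by one common contraction, and this lets us give each row its own Lyapunov function. Unlike [1], we allow false positives in $S_k$.

**Limitations.** The outlier locations must be random. The layer (2) uses a truncated SVD, and we make no claim about the factorized update of LRPCA. The constants and the power of $\mu r/\delta$ are large and have not been optimized. We report no experiments.

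## 3 Model and Training Techniques

The model of [1] has a trained feedforward part followed by a recurrent layer. Theorem 1 supplies a recurrent layer whose convergence does not depend on the quality of the training.

Assume the hypotheses of Theorem 1 and $N=0$. Let $X_0$ be the output of any network that returns a matrix of rank at most $r$, for example a trained LRPCA. Given a bound $B\ge\|X_\star\|_\infty$, run (2) with

$$\zeta_k=\phi^k\big(\|X_0\|_\infty+B\big),\qquad 1-\frac1{2A^2}\le\phi<1 .$$

Then (3) holds, and the entrywise error is at most $\varepsilon$ once $k\ge(1-\phi)^{-1}\log(A^4\zeta_0/\varepsilon)$.

The event in Theorem 1 does not depend on $X_0$ or on the thresholds. They may therefore be learned from any data, including $Y$ itself, subject only to (3).

## References

[1] H. Cai, J. Liu, W. Yin. Learned robust PCA: A scalable deep unfolding approach for high-dimensional outlier detection. *NeurIPS*, 2021.

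[2] T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.

[3] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.

[4] X. Yi, D. Park, Y. Chen, C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.

[5] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[6] D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

[7] Y. Chen, A. Jalali, S. Sanghavi, C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*, 2013.

[8] A. Ganesh, J. Wright, X. Li, E. Candès, Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. *ISIT*, 2010.

[9] Z. Zhou, X. Li, J. Wright, E. Candès, Y. Ma. Stable principal component pursuit. *ISIT*, 2010.

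[10] Y. Chen, J. Fan, C. Ma, Y. Yan. Bridging convex and nonconvex optimization in robust PCA: Noise, outliers and missing data. *Ann. Statist.*, 2021.

[11] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*, 2021.

[12] P. Gong, L. Lai, J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.

[13] A. Elsener, S. van de Geer. Robust low-rank matrix estimation. *Ann. Statist.*, 2018.

[14] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021.

[15] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

[16] Z. Lin, A. Ganesh, J. Wright, L. Wu, M. Chen, Y. Ma. Fast convex optimization algorithms for exact recovery of a corrupted low-rank matrix. UIUC technical report, 2009.

[17] O. Solomon et al. Deep unfolded robust PCA with application to clutter suppression in ultrasound. *IEEE Trans. Med. Imaging*, 2020.

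[18] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.*, 1977.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] P. Narayanamurthy, N. Vaswani. Nearly optimal robust subspace tracking. *ICML*, 2018.

## Appendix: Proofs

Write $m=\mu r\ge1$. We use three elementary facts.

- The map $H\mapsto H^\parallel$ is an orthogonal projection, and $\|(e_ie_j^\top)^\parallel\|_{\rm F}^2\le2m/n$.
- Since $\|J\|_\infty\ge\sqrt r/n$, condition (C2) gives $\gamma\sqrt r\le n/4$.
- The subdifferential of the nuclear norm gives

$$\|X_\star+H\|_*\ge\|X_\star\|_*+\langle J,H\rangle+\|H^\perp\|_* .\tag{4}$$

### A.1 A uniform inequality

Define

$$\varphi_{ij}(t)=\begin{cases}-|t|,&\operatorname{sign}(t)\in\Xi_{ij},\\ \ \ |t|,&\text{otherwise},\end{cases}\qquad\Phi(H)=\sum_{i,j}\varphi_{ij}(H_{ij}).$$

Each $\varphi_{ij}$ is $1$-Lipschitz and positively homogeneous. By Assumption 2, $\mathbb E\Phi(H)\ge\delta\|H\|_1$.

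**Lemma 4.** *With probability at least $1-n^{-10}$,*

$$\Phi(H)\ge\frac\delta2\|H\|_1-\frac\gamma4\|H^\perp\|_*\qquad\text{for all }H\in\mathbb R^{n\times n}.\tag{5}$$

*Proof.* Let

$$\mathcal K=\Big\{H:\frac\delta2\|H\|_1+\frac\gamma4\|H^\perp\|_*\le1\Big\},\qquad\Delta=\sup_{H\in\mathcal K}|\Phi(H)-\mathbb E\Phi(H)|.$$

By homogeneity, $\Delta\le1$ implies (5). Put $q=15\log n$. We show that $\|\Delta\|_{L^q}\le1/2$. Markov's inequality then gives $\mathbb P(\Delta>1)\le2^{-q}\le n^{-10}$.

*Symmetrization.* Let $\Phi_C$ be the part of $\Phi$ coming from the cell $C$. Introduce an independent copy of the sets $\Xi_{ij}$, independent fair signs $\epsilon_C$, and independent standard Gaussians $g_C$. Jensen's inequality and the triangle inequality give

$$\|\Delta\|_{L^q}\le2\Big\|\sup_{\mathcal K}\Big|\sum_C\epsilon_C\Phi_C(H)\Big|\Big\|_{L^q}\le\sqrt{2\pi}\,\Big\|\sup_{\mathcal K}\Big|\sum_Cg_C\Phi_C(H)\Big|\Big\|_{L^q}.$$

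The second step uses $g_C\overset d=\epsilon_C|g_C|$ and $\mathbb E|g_C|=\sqrt{2/\pi}$.

*Comparison.* We use Fernique's theorem [19, Theorem 3.15]. If centered Gaussian vectors satisfy $\mathbb E(y_a-y_b)^2\le\mathbb E(x_a-x_b)^2$ for all $a,b$, then

$$\mathbb EF\big(\max_{a,b}|y_a-y_b|\big)\le\mathbb EF\big(\max_{a,b}|x_a-x_b|\big)$$

for every nonnegative increasing convex $F$. By monotone convergence, this extends to continuous processes on the compact set $\mathcal K$.

Condition on the sets $\Xi_{ij}$. By Cauchy–Schwarz,

$$\sum_C\big(\Phi_C(H)-\Phi_C(H')\big)^2\le s\|H-H'\|_{\rm F}^2 .$$

We may therefore compare with the process $\sqrt s\langle\Gamma,H\rangle$, where $\Gamma$ has independent standard Gaussian entries. Since $\Phi_C(0)=0$, $\mathcal K=-\mathcal K$ and $2\sqrt{2\pi}\le6$,

$$\|\Delta\|_{L^q}\le6\sqrt s\,\Big\|\sup_{\mathcal K}\langle\Gamma,H\rangle\Big\|_{L^q}.$$

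*The linear process.* For $H\in\mathcal K$,

$$\langle\Gamma,H\rangle=\langle\Gamma^\parallel,H\rangle+\langle\Gamma,H^\perp\rangle\le\frac2\delta\|\Gamma^\parallel\|_\infty+\frac4\gamma\|\Gamma\|.$$

Each entry of $\Gamma^\parallel$ is Gaussian with variance at most $2m/n$. Hence the $L^q$ norm of $\|\Gamma^\parallel\|_\infty$ is at most $n^{2/q}\sqrt{2qm/n}\le2\sqrt{qm/n}$.

The standard bound $\mathbb P(\|\Gamma\|>2\sqrt n+t)\le e^{-t^2/2}$ shows that the $L^q$ norm of $\|\Gamma\|$ is at most $2\sqrt n+2\sqrt q\le3\sqrt n$. By (C1) and (C2),

$$\|\Delta\|_{L^q}\le\frac{24}\delta\sqrt{\frac{sqm}n}+\frac{72\sqrt{sn}}\gamma\le\frac12 .\qquad\blacksquare$$

For Remark 1, apply the same bound to each group and add the results. This multiplies $\sqrt s$ by $\chi$.

The proofs of Theorems 1 and 2 are deterministic on the event (5).

### A.2 Proof of Theorem 2

Admissibility gives $|[S_\star]_{ij}-t|-|[S_\star]_{ij}|\ge\varphi_{ij}(t)$ for every $t$. Indeed, the left side is always at least $-|t|$, and it equals $|t|$ if $\operatorname{sign}(t)\notin\Xi_{ij}$.

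Put $H=\widehat X-X_\star$. By optimality, (4), (5) and (C2),

$$0\ge\Phi(H)-2\|N\|_1+\gamma\langle J,H\rangle+\gamma\|H^\perp\|_*\ge\frac\delta4\|H\|_1-2\|N\|_1.\qquad\blacksquare$$

### A.3 The energy of one layer

Let $H_k=X_k-X_\star$. Within layer $k$, write $H=H_k$, $H_+=H_{k+1}$ and $\theta=\gamma\zeta_k$. Define $Z$, $G$ and $D$ by

$$Z=Y-S_{k+1}=X_k+\zeta_kG,\qquad D=Z-X_\star=H+\zeta_kG .$$

Thus $G$ is $(S_\star+N-H)/\zeta_k$ clipped entrywise to $[-1,1]$. We claim that

$$G_{ij}H_{ij}\le-\varphi_{ij}(H_{ij})+\zeta_k.\tag{6}$$

This is clear if $H_{ij}=0$ or $\operatorname{sign}(H_{ij})\in\Xi_{ij}$. Otherwise, by symmetry, suppose $t=H_{ij}>0$. Then $[S_\star]_{ij}\le0$ and $N_{ij}\le\zeta_k$. It follows that $t(1+G_{ij})\le t(2-t/\zeta_k)_+\le\zeta_k$, which is (6).

Let $|Z|=(Z^\top Z)^{1/2}$, and define $M=\theta\max(|Z|,\theta)^{-1}$ by functional calculus. Then $0\prec M\preceq I$ and

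$$X_{k+1}=Z-ZM,\qquad H_+=D-\theta W,\qquad W:=ZM/\theta .\tag{7}$$

The SVD of $Z$ shows that

$$\|W\|\le1,\qquad\langle W,X_{k+1}\rangle=\|X_{k+1}\|_*,\qquad\|W\|_{\rm F}^2\ge\operatorname{rank}(X_{k+1}).$$

Define

$$\mathcal E_k=\|H_k\|_{\rm F}^2+\gamma\zeta_k\|H_k^\perp\|_*,\qquad\mathcal R_k=\delta\|H_k\|_1+\gamma\|H_k^\perp\|_* .$$

**Lemma 5.** *For every $k\ge0$,*

$$\mathcal E_{k+1}+\tfrac12\gamma^2\zeta_k^2\operatorname{rank}(X_{k+1})\le\mathcal E_k-\tfrac12\zeta_k\mathcal R_k+4n^2\zeta_k^2 .$$

*Proof.* By (6) and (5),

$$\|D\|_{\rm F}^2\le\|H\|_{\rm F}^2-\delta\zeta_k\|H\|_1+\tfrac12\theta\|H^\perp\|_*+3n^2\zeta_k^2 .$$

By (4), we have $\langle W,H_+\rangle\ge\|X_{k+1}\|_*-\|X_\star\|_*\ge\langle J,H_+\rangle+\|H_+^\perp\|_*$. Expanding $D=H_++\theta W$ gives

$$\|D\|_{\rm F}^2\ge\|H_+\|_{\rm F}^2+2\theta\|H_+^\perp\|_*+\theta^2\|W\|_{\rm F}^2+2\theta\langle J,H_+\rangle .$$

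Finally, $H_+=H+\zeta_kG-\theta W$ and $\gamma\|J\|_\infty\le\delta/4$. Hence

$$-2\theta\langle J,H_+\rangle\le\tfrac12\delta\zeta_k\|H\|_1+\tfrac12n^2\zeta_k^2+\tfrac12\theta^2\|W\|_{\rm F}^2+2\theta^2r .$$

Combine the three displays, and use $2\theta^2r\le n^2\zeta_k^2/8$ and $\zeta_{k+1}\le\zeta_k$. $\blacksquare$

In both cases of Theorem 1 we have $A\ge25n/\gamma\ge100$.

**Lemma 6.** *If $\mathcal E_k\le A^2n^2\zeta_k^2$ and*

$$\|H_k^\parallel\|_\infty\le\delta A^2\zeta_k/10,\tag{8}$$

*then $\mathcal E_{k+1}\le A^2n^2\zeta_{k+1}^2$.*

*Proof.* We have $\|H\|_{\rm F}^2=\langle H^\parallel,H\rangle+\|H^\perp\|_{\rm F}^2$ and $An/\gamma+1\le A^2/10$. Therefore

$$\mathcal E_k\le\|H^\parallel\|_\infty\|H\|_1+(An+\gamma)\zeta_k\|H^\perp\|_*\le\frac{A^2}{10}\zeta_k\mathcal R_k .$$

Lemma 5 and (3) now give

$$\mathcal E_{k+1}\le\Big(1-\frac5{A^2}\Big)\mathcal E_k+4n^2\zeta_k^2\le(A^2-1)n^2\zeta_k^2\le A^2n^2\zeta_{k+1}^2.\qquad\blacksquare$$

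### A.4 Control of every row and column

In this subsection we are in case (ii). Set

$$L=\frac n\gamma=\frac{8m}\delta,\qquad a=60,\qquad A=a^3L^4,\qquad b=\frac{\delta A^2}{50\sqrt m}.$$

Since $A\ge25L$, we have $b\ge4A\sqrt m$.

**Lemma 7.** *Suppose $\mathcal E_t\le A^2n^2\zeta_t^2$ for all $t\le k$. Then every row and every column of $H_k$ has norm at most $b\sqrt n\,\zeta_k$.*

*Proof.* We use strong induction on $k$ and treat row $i$. Columns follow by transposition.

Write $\zeta=\zeta_k$. Let $t_0$ be the first index with $\zeta_{t_0}\le2\zeta$, and put $\beta=a^4L^5n\zeta$. Let $Q_1$ project onto the right singular vectors of $X_\star$ whose singular values are at least $\beta$, and let $Q_2=I-Q_1$. Put $p=Pe_i$, so that $\|p\|\le\sqrt{m/n}$. Define

$$\mathcal V(B)=e_i^\top B-p^\top BQ_2=e_i^\top(I-P)B+p^\top BQ_1,\qquad v_t=\mathcal V(H_t).$$

For $t_0\le t\le k$, the vector $v_t$ is close to the $i$-th row of $H_t$:

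$$\|v_t-e_i^\top H_t\|\le\|p^\top H_t\|\le A\sqrt{mn}\,\zeta_t\le\tfrac12b\sqrt n\,\zeta .\tag{9}$$

Fix a layer $t$ with $t_0\le t<k$, and use the notation of A.3 for that layer. Write

$$v=v_t,\qquad u=e_i^\top(I-P)D=e_i^\top(I-P)Z,\qquad y=(uMu^\top)^{1/2},\qquad\lambda_t=\delta\zeta_t\sqrt{n/m}.$$

Note that $\zeta\le\zeta_t\le2\zeta$, and

$$\|D\|+\theta\le(A+2)n\zeta_t\le3An\zeta\le\beta .$$

*Step 1: the matrix $M$ on the two subspaces.* We have $M^{-1}\preceq I+|Z|/\theta$ and $\||Z|Q_2\|=\|ZQ_2\|\le\beta+\|D\|$. Hence $\|Q_2M^{-1}Q_2\|\le2\beta/\theta\le2a^4L^6$, and so

$$\|uQ_2\|^2\le2a^4L^6y^2.\tag{10}$$

Next, $X_\star M=\theta W-DM$, and $\|Q_1x\|\le\|X_\star x\|/\beta$ for every $x$. Thus

$$\|MQ_1\|=\|Q_1M\|\le\frac{3An\zeta}\beta=\frac3{aL}.$$

Using the same two facts again,

$$\|Q_1MQ_1\|\le\frac{\theta+\|D\|\,\|MQ_1\|}\beta\le\frac2{a^4L^6}+\frac9{a^2L^2}\le\frac{11}{a^2L^2}.\tag{11}$$

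*Step 2: the entrywise thresholding.* Let $g=e_i^\top G$ and $h=e_i^\top H$. Then

$$h=vQ_1+vQ_2+p^\top HQ_2 .$$

The vector $x=vQ_1$ lies in the row space of $X_\star$. So $\|x\|_\infty\le\sqrt{m/n}\,\|x\|$, which implies $\|x\|_1\ge\sqrt{n/m}\,\|x\|$. Also $(e_ix)^\perp=0$. Applying (5) to the matrix $e_ix$ gives

$$\sum_j\varphi_{ij}(x_j)\ge\frac\delta2\sqrt{\frac nm}\,\big(\|v\|-\|vQ_2\|\big).$$

By (6) and the Lipschitz property,

$$\langle g,h\rangle\le-\sum_j\varphi_{ij}(x_j)+\sqrt n\,\big(\|vQ_2\|+\|p^\top H\|\big)+n\zeta_t .$$

Moreover,

$$\langle\mathcal V(G),v\rangle=\langle g,h\rangle-\langle g,p^\top HQ_2\rangle-\langle p^\top G,vQ_2\rangle,$$

with $\|g\|\le\sqrt n$ and $\|p^\top G\|\le\sqrt{mn}$. Together these give

$$\langle\mathcal V(G),v\rangle\le-\frac\delta2\sqrt{\frac nm}\,\|v\|+3\sqrt{mn}\,\|vQ_2\|+2\sqrt n\,\|p^\top H\|+n\zeta_t .$$

We have $\|\mathcal V(G)\|\le2\sqrt{mn}$. Since $vQ_2=uQ_2-\zeta_te_i^\top(I-P)GQ_2$, we also have $\|vQ_2\|\le\|uQ_2\|+2\zeta_t\sqrt{mn}$. Expand $\mathcal V(D)=v+\zeta_t\mathcal V(G)$ and use (9):

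$$\|\mathcal V(D)\|^2\le\|v\|^2-\lambda_t\|v\|+6\zeta_t\sqrt{mn}\,\|uQ_2\|+22Amn\zeta_t^2 .$$

By (10), the third term is at most $y^2/2+36a^4L^6mn\zeta_t^2$. Since $A\le a^4L^6$ and $\zeta_t\le2\zeta$,

$$\|\mathcal V(D)\|^2\le\|v\|^2-\lambda_t\|v\|+\tfrac12y^2+232\,a^4L^6mn\zeta^2.\tag{12}$$

*Step 3: the singular value thresholding.* By (7),

$$v_{t+1}=\mathcal V(D)-uM-\theta p^\top WQ_1 .$$

The last term has norm at most $\gamma\zeta_t\sqrt{m/n}=\lambda_t/8$. Since $\mathcal V(D)=u+p^\top DQ_1$ and $\|uM\|\le y$,

$$\begin{aligned}\|\mathcal V(D)-uM\|^2&\le\|\mathcal V(D)\|^2-y^2+2y\,\|p^\top DQ_1M^{1/2}\|\\&\le\|\mathcal V(D)\|^2-\tfrac12y^2+2\|p^\top D\|^2\,\|Q_1MQ_1\| .\end{aligned}$$

We have $\|p^\top D\|^2\le9A^2mn\zeta^2$. By (11), the last term is at most $198\,a^4L^6mn\zeta^2$. The terms in $y^2$ cancel when we insert (12), and we obtain

$$\|v_{t+1}\|\le\sqrt{\|v_t\|^2-\lambda_t\|v_t\|+f}+\frac{\lambda_t}8,\qquad f:=430\,a^4L^6mn\zeta^2.\tag{13}$$

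*Step 4: iteration.* Let $\lambda=\delta\zeta\sqrt{n/m}$, so that $\lambda\le\lambda_t\le2\lambda$ and $f\ge\lambda^2$.

- If $\|v_t\|\ge2f/\lambda$, the square root in (13) is at most $\|v_t\|-\lambda_t/4$. Thus $\|v_{t+1}\|\le\|v_t\|-\lambda/8$.
- Otherwise, $\|v_{t+1}\|\le2f/\lambda+\sqrt f+\lambda/4\le4f/\lambda$.

Hence

$$\|v_k\|\le\max\Big\{\|v_{t_0}\|-\frac{(k-t_0)\lambda}8,\ \frac{4f}\lambda\Big\}.$$

If $t_0=0$, then $\|H_0\|_\infty\le2\zeta$ gives $\|v_0\|\le4\sqrt{mn}\,\zeta\le4f/\lambda$. This includes the base case $k=0$.

If $t_0>0$, then $\zeta_{t_0-1}>2\zeta$, and (3) forces $k-t_0+1>A^2$. In particular $k-t_0\ge A^2/2$. The induction hypothesis at $t_0$ and (9) then give

$$\|v_{t_0}\|\le3b\sqrt n\,\zeta\le\frac{A^2\lambda}{16}\le\frac{(k-t_0)\lambda}8 .$$

In both cases $\|v_k\|\le4f/\lambda$. Finally,

$$\frac{4f/\lambda}{b\sqrt n\,\zeta}=\frac{86000\,m^2}{a^2L^2\delta^2}=\frac{86000}{64\cdot3600}<\frac12 .$$

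Together with (9), this gives $\|e_i^\top H_k\|\le b\sqrt n\,\zeta$. $\blacksquare$

### A.5 Proof of Theorem 1

**Frobenius error.** The matrix $H_0^\perp=X_0^\perp$ has rank at most $r$. Hence

$$\mathcal E_0\le n^2\zeta_0^2+\gamma\sqrt r\,n\zeta_0^2\le2n^2\zeta_0^2 .$$

Suppose $\mathcal E_t\le A^2n^2\zeta_t^2$ for all $t\le k$. By Lemma 6, the induction continues once we verify (8).

In case (i),

$$\|H_k^\parallel\|_\infty\le\sqrt{2m/n}\,\|H_k\|_{\rm F}\le A\sqrt{2mn}\,\zeta_k\le\delta A^2\zeta_k/10 .$$

In case (ii), write $H_k^\parallel=PH_k+H_kQ-PH_kQ$. Lemma 7 gives

$$\|H_k^\parallel\|_\infty\le(2\sqrt m\,b+mA)\zeta_k\le\Big(\frac1{25}+\frac1{200}\Big)\delta A^2\zeta_k .$$

So $\mathcal E_k\le A^2n^2\zeta_k^2$ and (8) hold for every $k$. This proves the Frobenius bound.

**Entrywise error.** In case (i) we have $A^2\ge n$, so the Frobenius bound suffices.

In case (ii), the claim for $k=0$ follows from (3). Now consider layer $k$, and let $Z=\sum_l\sigma_lx_lz_l^\top$ be an SVD. Then

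$$X_{k+1}=ZTZ,\qquad T=\sum_{\sigma_l>\theta}\frac{\sigma_l-\theta}{\sigma_l^2}\,z_lx_l^\top,\qquad\|T\|\le\frac1{4\theta}.$$

Consequently $H_{k+1}^\perp=(I-P)D\,T\,D(I-Q)$. By Lemma 7, the rows of $(I-P)D$ and the columns of $D(I-Q)$ have norm at most

$$\big(b+1+\sqrt m(A+1)\big)\sqrt n\,\zeta_k\le2b\sqrt n\,\zeta_k .$$

It follows that $\|H_{k+1}^\perp\|_\infty\le b^2L\zeta_k\le A^4\zeta_{k+1}/100$. Adding (8) gives $\|H_{k+1}\|_\infty\le A^4\zeta_{k+1}$.

**Rank.** Put $\eta_k=\mathcal E_k/(n\zeta_k)^2\le A^2$. Lemma 5 and (3) give

$$\frac{\gamma^2}{2n^2}\operatorname{rank}(X_{k+1})\le\eta_k+4-\Big(1-\frac1{A^2}\Big)\eta_{k+1}\le\eta_k-\eta_{k+1}+5 .$$

Sum over $k<K$ and use $\eta_0\le2$. The total rank is at most $(10K+4)n^2/\gamma^2\le14Kn^2/\gamma^2$. $\blacksquare$

### A.6 Proof of Theorem 3

Let $k=n/\mu$. Take $X_\star=xz^\top$, where $x$ is uniform on $\{\pm1\}^n$ and $z$ is the indicator of the first $k$ coordinates. This matrix satisfies Assumption 1, and $\|J\|_\infty=\sqrt\mu/n$.

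Split the first $k$ entries of each row into cells of size $s$. The remaining entries form singleton cells and are never corrupted. Select each of the former cells independently with probability $(1-\delta)/2$. On a selected cell, permit both signs and set $S_\star=-2X_\star$. Assumption 2 holds.

Row $i$ of $Y$ amounts to $k/s$ independent copies of $x_i$, each flipped with probability $(1-\delta)/2$. Let $\pi_\pm$ be the laws of this row given $x_i=\pm1$. Then

$$\Big(\sum\sqrt{\pi_+\pi_-}\Big)^2=(1-\delta^2)^{k/s}.$$

By Cauchy–Schwarz, the Bayes error for $x_i$ is

$$\frac12\sum\min(\pi_+,\pi_-)\ge\frac14(1-\delta^2)^{k/s}\ge\frac14e^{-2\delta^2k/s}\ge\frac1{4\sqrt n}.$$

The pairs formed by $x_i$ and row $i$ are independent across $i$. So the best estimator of $x$ treats the rows separately, and it succeeds with probability at most

$$\Big(1-\frac1{4\sqrt n}\Big)^n\le e^{-\sqrt n/4}.\qquad\blacksquare$$
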